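# Inductive Inference Characterizes the Errorless Average-Case Complexity of NP

Claude

*Autonomous unpublished manuscript*

## Abstract

Hirahara and Nanashima showed that, if NP is easy on average, Solomonoff's inductive inference can be carried out in polynomial time for efficiently samplable sources. We prove that for hypotheses *verifiable in* NP, efficient inference is *equivalent* to the errorless average-case easiness of NP. Specifically, $\mathsf{DistNP}\subseteq\mathsf{AvgBPP}$ holds if and only if, for every NP set $L$ of sequences, a randomized polynomial-time algorithm constructs a next-bit predictor whose log-loss on every sequence in $L$ exceeds $\log|L|$ by at most a logarithmic term. The logarithmic term can then be lowered to any inverse polynomial.

The proof has two consequences for average-case complexity. First, a single worst-case meta-complexity problem, a gap version of Kolmogorov's structure function for nondeterministic machines of logarithmic description length, is in promise-BPP if and only if $\mathsf{DistNP}\subseteq\mathsf{AvgBPP}$. A characterization of this kind was known for the polynomial hierarchy as a whole. Second, errorless hardness in NP can be amplified beyond every inverse polynomial against uniform algorithms: if $\mathsf{DistNP}\not\subseteq\mathsf{AvgBPP}$, then some NP language has no polynomial-time errorless heuristic that succeeds on an inverse-polynomial fraction of the inputs of every large length.

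## 1 Introduction

Solomonoff [Sol64] proposed to predict a sequence by a weighted vote among all hypotheses that agree with the past. Without resource bounds, his hypotheses have two equivalent descriptions [ZL70]. They are the distributions that a randomized machine can *sample*, and they are the semimeasures whose values can be *verified from below*.

Under polynomial time bounds these descriptions appear to diverge. The first gives the samplable distributions. The second gives hypotheses defined by NP witnesses, such as the uniform distribution over an NP set, which may have no efficient sampler.

**Inference in Heuristica.** Hirahara and Nanashima [HN25] developed the theory for the first description. They obtained polynomial-time universal inference from an algorithm that approximates time-bounded Kolmogorov complexity, and hence from the assumption that NP is easy on average. No converse is known. This leaves open whether inference needs the full strength of Heuristica, the world of Impagliazzo [Imp95] in which NP is hard in the worst case but easy on average.

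**Question 1.1.** *Is there a form of inductive inference that is feasible exactly when NP is easy on average?*

A guarantee for every sequence in a class is a worst-case guarantee. Question 1.1 is therefore tied to a basic question about worst-case and average-case complexity. Hirahara [Hir20] proved that the polynomial hierarchy is easy on average if and only if time-bounded Kolmogorov complexity with PH oracles is easy to approximate in the worst case. The reductions move between levels of the hierarchy, so they do not give an equivalence for NP.

**Question 1.2.** *Is the errorless average-case complexity of NP captured by the worst-case complexity of a single meta-complexity problem?*

The obstacle is hardness amplification. An approximation with additive error $O(\log t)$, where $t$ is the time bound, determines probabilities only within a factor $\mathsf{poly}(t)$. It can certify non-membership in sufficiently sparse sets, but it says nothing directly about a language of density $1/2$. Moreover, the factor grows with the running time of the verifier, so a more elaborate amplified language incurs a larger loss. We overcome this obstacle by using an online predictor to amortize the loss.

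## 2 Our Results

We answer both questions affirmatively.

### 2.1 A Characterization of Average-Case Easiness

An *NP class* is a family $L=\{L_t\}_{t\ge2}$ with $L_t\subseteq\{0,1\}^{n(t)}$ such that $\{(1^t,x):x\in L_t\}\in\mathsf{NP}$. The length $n=n(t)\ge1$ is polynomially bounded and computable in time $\mathsf{poly}(t)$. Several unary parameters may be packed into $t$ by a pairing function.

**Definition 2.1 (Predictor and regret).** A *predictor* is a circuit that maps each $u\in\{0,1\}^{<n}$ to a rational probability $P(1\mid u)$. It defines the distribution $P(x)=\prod_i P(x_i\mid x_{<i})$. Its *regret* on a nonempty set $S\subseteq\{0,1\}^n$ is
$$\max_{x\in S}\log\frac1{P(x)}-\log|S|.$$

Regret is nonnegative. The value zero is attained by Bayesian prediction with the uniform prior on $S$, which in general requires counting.

We call an object *constructible* if a randomized algorithm, given the parameters and a confidence parameter $\kappa$ in unary, outputs it in polynomial time with probability at least $1-2^{-\kappa}$. The object's specification does not depend on $\kappa$. An accuracy parameter $\epsilon$ is given as $1^{1/\epsilon}$. Guarantees about regret and code length apply whenever $L_t\ne\emptyset$.

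Our worst-case problem concerns Kolmogorov's structure function (see [VV04]), which measures the smallest simple set containing a string. Fix an efficient universal nondeterministic machine $U$. Let $S_{e,n,t}$ be the set of $n$-bit strings that $U$ accepts within $t$ steps when its program is the integer $e$, written in binary. Define
$$\mathrm h^t(x)=\min\{\log|S_{e,|x|,t}| : 1\le e\le t,\ x\in S_{e,|x|,t}\},$$
with $\min\emptyset=\infty$. Thus the program describing the set has about $\log t$ bits.

**Definition 2.2.** For a constant $c$, the promise problem $\mathrm{Gap}_c\mathrm h^{\mathrm t}\text{-vs-}\mathrm K$ has inputs $(x,1^s,1^t)$ with $t\ge2$. The yes instances satisfy $\mathrm h^t(x)\le s$. The no instances satisfy $\mathrm K(x)>s+c\log(t|x|)$, where $\mathrm K$ is Kolmogorov complexity. We omit $c$ to mean "for some constant $c$."

The strings with time-bounded complexity $\mathrm K^t\le k$ form an NP set of size less than $2^{k+1}$. Hence $\mathrm h^{\mathsf{poly}(t)}(x)\le\mathrm K^t(x)+1$, and this problem extends the problem $\mathrm{GapK^t}\text{-vs-}\mathrm K$ used in [HN25].

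**Theorem 2.3 (Main theorem).** *The following are equivalent.*

1. $\mathsf{DistNP}\subseteq\mathsf{AvgBPP}$.
2. *For every NP class $L$, a predictor with regret $O(\log t)$ on $L_t$ is constructible.*
3. *For every NP class $L$, a predictor with regret at most $\epsilon$ on $L_t$ is constructible from $t$ and $\epsilon$.*
4. $\mathrm{Gap}\,\mathrm h^{\mathrm t}\text{-vs-}\mathrm K\in\mathsf{pr\text{-}BPP}$.
5. *For every $B\in\mathsf{NP}$, there are a polynomial $p$ and a randomized polynomial-time errorless heuristic for $B$ that succeeds on at least a $1/p(n)$ fraction of $\{0,1\}^n$ for all large $n$.*

The constant in Item 2 may depend on the class, and the polynomial in Item 5 may depend on the language. In particular, if $\mathsf{DistNP}\not\subseteq\mathsf{AvgBPP}$, then *one* NP language defeats all exponents: for every polynomial-time errorless heuristic and every $c$, the success probability is below $n^{-c}$ for infinitely many $n$.

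### 2.2 Consequences and Other Models

Item 3 gives Solomonoff's domination bound with almost no loss. Suppose that $L_t$ is an NP class of triples $(x,\alpha,y)$, whose components have efficiently computable lengths, with $\alpha\in\{0,1\}^s$. Suppose also that, for some $b=b(t)$,
$$\mu_\alpha(x)=2^{-b}\,|\{y:(x,\alpha,y)\in L_t\}|$$
satisfies $\sum_x\mu_\alpha(x)\le1$ for every $\alpha$. We call $\{\mu_\alpha\}$ an *NP family of semimeasures*. The $t$-time samplers with $s$-bit descriptions form such a family, with $y$ the random tape.

**Corollary 2.4.** *If $\mathsf{DistNP}\subseteq\mathsf{AvgBPP}$, then for every NP family of semimeasures one can construct, from $t$ and $\epsilon$, a predictor satisfying $P(x)\ge2^{-s-\epsilon}\mu_\alpha(x)$ for every $x$ and every $\alpha$.*

This bound holds for each individual sequence, whether or not some $\mu_\alpha$ generated it. Its assumption is stronger than the meta-complexity assumption of [HN25].

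We also determine when NP sets can be compressed efficiently and almost optimally, a question in the tradition of Goldberg and Sipser [GS91].

**Corollary 2.5.** *$\mathsf{DistNP}\subseteq\mathsf{AvgBPP}$ if and only if, for every NP class $L$, one can construct circuits $\mathsf{Enc}:\{0,1\}^n\to\{0,1\}^\ell$ and $\mathsf{Dec}$ such that $\mathsf{Dec}(\mathsf{Enc}(x))=x$ for all $x\in L_t$ and $\ell\le\log|L_t|+O(\log t)$. In that case, $\ell\le\log|L_t|+2$ is achievable.*

The characterization by inference also holds for deterministic algorithms. For circuits, a much weaker predictor suffices.

**Theorem 2.6.** *$\mathsf{DistNP}\subseteq\mathsf{AvgP}$ is equivalent to each of Items 2 and 3 of Theorem 2.3 with deterministic constructions.*

**Theorem 2.7.** *$\mathsf{DistNP}\subseteq\mathsf{AvgP/poly}$ if and only if, for every $B\in\mathsf{NP}$, there are $\gamma>0$ and polynomial-size predictors with regret $O(n^{1-\gamma})$ on $B\cap\{0,1\}^n$.*

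### 2.3 Perspective: What Excluding Heuristica Requires

By [HN25], deriving $\mathsf{NP}\subseteq\mathsf{BPP}$ from efficient inference would exclude the randomized errorless version of Heuristica. Theorem 2.3 shows that, for NP classes, such a derivation is also necessary. Excluding this world is equivalent to an implication between two worst-case statements:
$$\mathrm{Gap}\,\mathrm h^{\mathrm t}\text{-vs-}\mathrm K\in\mathsf{pr\text{-}BPP}\ \Longrightarrow\ \mathsf{NP}\subseteq\mathsf{BPP}.$$
We do not prove this implication. We also leave open whether $\mathrm h^t$ can be replaced by $\mathrm K^t$, and whether errorless heuristics can be replaced by error-prone ones.

### 2.4 Related Work

**Hardness amplification.** Bogdanov and Safra [BS07] derived errorless heuristic schemes for NP from success probability $(\log n)^{-1/10+o(1)}$ for uniform algorithms, and from $n^{-2/9+o(1)}$ for circuits. These are the best published bounds for NP that we know of. Hirahara [Hir20] obtained uniform amplification from inverse-polynomial success probability for PH.

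**Meta-complexity.** The implication from Item 1 to Item 4 is essentially the algorithmic language compression theorem of Hirahara [Hir21], which builds on [Hir18]. Our contribution to that equivalence is the converse. Goldberg, Hu, Lu, Lyu, and Oliveira [GHLLO26] characterize $\mathsf{NP}\subseteq\mathsf{BPP}$ by a "mild-gap" problem for probabilistic Kolmogorov complexity with a SAT oracle.

**Inference.** Extrapolation by inverting functions is due to Impagliazzo and Levin [IL90] and was developed in [HN23]. We take three ideas from [HN25]: choosing hash lengths adaptively to prove a chain rule, restarting an extrapolator with the past as advice, and testing the extrapolator against those hash lengths. Section 5 adapts their chain rule to NP sets.

Hitchcock, Sekoni, and Shafei [HSS25] study martingales defined by counting functions, which are closely related to our semimeasures. Mazor, Morgan, and Pass [MMP26] relate next-bit prediction to monotone compression. See [GNO26] for a survey of learning and meta-complexity.

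## 3 Technical Overview

Each item of Theorem 2.3 easily implies a weak hypothesis: for every sufficiently sparse NP set, one can certify that an inverse-polynomial fraction of all strings lie outside it. We derive the rest from this hypothesis.

### 3.1 Restarting at a Bounded Cost

Cut a sequence $x\in L$ into $r$ consecutive pieces. The chain rule provides a sampler for each piece, given the earlier pieces, and a computable lower bound on the probability of sampling that piece. The product of these bounds is at least about $|L|^{-1}Q^{-r}$, for a fixed polynomial $Q$. Thus we may restart anywhere, at the cost of a factor $Q$.

### 3.2 Betting on the Failure of the Extrapolator

Function inversion turns each sampler into a next-bit predictor within statistical distance $\eta$. This is only an average-case guarantee. On a worst-case sequence, the predictor may fail repeatedly and force many restarts.

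We declare failure when the predicted probability drops below half the certified lower bound. This event is efficiently recognizable, and the certified weights of all first failures sum to at most $2\eta$. We can choose $\eta\ll1/Q$, because $Q$ does not depend on the inverter. We can then multiply the weight of every first failure by $3Q$ while keeping the total weight bounded. Each failure pays for the following restart, and the total regret is $O(\log Q)$.

### 3.3 Conditioning on a Hardest Past

Apply this predictor to $L^m$. Its regret is $O(\log(tm))$, so the regret per block tends to zero. Let $M_i$ be its largest loss on any $i$ members of $L$. For some $i$,
$$M_{i+1}-M_i\le\log|L|+\epsilon.$$
If $a\in L^i$ attains $M_i$, then after reading $a$ the predictor loses at most $M_{i+1}-M_i$ on *every* next member of $L$.

It remains to find $a$. Approximately maximizing the loss is a search problem with unary input, and we solve it by sampling from a second predictor, built for the set of solutions. The resulting predictor recognizes a superset of $L$ of size at most $(1+O(\epsilon))|L|$. Such supersets yield errorless heuristic schemes.

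**Organization.** Section 4 collects preliminaries. Sections 5, 6, and 7 carry out the three steps above. Section 8 proves the results of Section 2.

## 4 Preliminaries

Logarithms have base 2. We write $u\preceq v$ if $u$ is a prefix of $v$, and $u\prec v$ if it is a proper prefix. For a distribution $P$ on $\{0,1\}^n$, we write $P(u)$ for the probability that a sample begins with $u$. A *sampler* is a circuit with uniformly random inputs, identified with its output distribution. The *density* of $A\subseteq\{0,1\}^n$ is $|A|/2^n$.

Malformed outputs of a predictor are read as $1/2$, so even a failed construction defines a distribution. The uniform mixture of polynomially many predictors is again a predictor, since its prefix probabilities are computable. A predictor can be sampled efficiently with exponentially small statistical error.

**Fact 4.1 (Fixing coins).** *Suppose that a randomized polynomial-time procedure has polynomially bounded outputs. Given a length bound and $\xi>0$, one can construct a deterministic circuit that approximates its expected output within $\xi$ on all inputs up to that length.*

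*Proof.* Hardwire independent coin sequences and average the outputs. Apply Hoeffding's inequality and a union bound over the inputs. ∎

**Average-case complexity.** An *errorless heuristic* for $B$ outputs $0$, $1$, or $\bot$, and on every input in the support of the input distribution it outputs $1-B(x)$ with probability at most $1/4$. It *succeeds* on $x$ if it outputs $B(x)$ with probability at least $3/4$.

A pair $(B,\{\mathcal D_n\})$ is in $\mathsf{AvgBPP}$ if an errorless heuristic, given $n$ and $\delta$, runs in time $\mathsf{poly}(n,1/\delta)$ and succeeds with probability at least $1-\delta$ over $x\sim\mathcal D_n$. The classes $\mathsf{AvgP}$ and $\mathsf{AvgP/poly}$ are the deterministic and nonuniform versions. The class $\mathsf{DistNP}$ consists of NP languages paired with polynomial-time samplable distributions.

We use the following known results.

**Theorem 4.2** ([IL90]; see [BT06]). *If every NP language is in $\mathsf{AvgBPP}$ under the uniform distribution, then $\mathsf{DistNP}\subseteq\mathsf{AvgBPP}$. The same holds for $\mathsf{AvgP/poly}$.*

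**Theorem 4.3** ([GL89]). *Given oracle access to $f:\{0,1\}^n\to[-1,1]$ and $\gamma>0$, one can output in time $\mathsf{poly}(n,1/\gamma)$ a list that, with probability at least $1/2$, contains every $y$ with $|\hat f(y)|\ge\gamma$. Here $\hat f(y)=\mathbb E_h[f(h)(-1)^{\langle h,y\rangle}]$.*

**Theorem 4.4** ([HILL99; IL89]; see [ABK+06] for auxiliary inputs). *Suppose that, for every polynomial-time $G$ with $|G(z,r)|=4|z|$ when $|r|=|z|$, some randomized polynomial-time algorithm distinguishes $G(z,r)$, for uniform $r$, from a uniform string with advantage $1/\mathsf{poly}(|z|)$ for all sufficiently long $z$. Then, for every polynomial-time $f(z,r)$ with $|r|=\mathsf{poly}(|z|)$, there is a randomized polynomial-time algorithm $I$ such that, for all $z$ and $\eta$, the distributions*
$$(f(z,r),r)\qquad\text{and}\qquad\big(f(z,r),I(z,f(z,r),1^{1/\eta})\big)$$
*are within statistical distance $\eta$. The same holds when the distinguishers and $I$ receive polynomial advice.*

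**Theorem 4.5** ([IW97; BFP05]). *Suppose that $\mathsf{DistNP}\subseteq\mathsf{AvgP}$, or that some language in $\mathsf E$ requires circuits of size $2^{\Omega(\ell)}$ at all large lengths $\ell$. Then there is a $\mathsf{poly}(s)$-time generator with seed length $O(\log s)$ that fools size-$s$ circuits with error $1/s$.*

**The refutation hypothesis.** A *$\delta$-refuter* for $A\subseteq\{0,1\}^n$ is a circuit, possibly with additional random inputs, that never accepts a member of $A$ and accepts a uniform string with probability at least $\delta$.

**Hypothesis R.** *For every NP class $A$ there is a polynomial $p$ such that a $1/p(t)$-refuter for $A_t$ is constructible whenever $A_t$ has density at most $1/p(t)$.*

The construction must run in polynomial time on every $t$, but it has no other obligation when the density is larger.

## 5 A Chain Rule for NP Sets

A *segmentation* is a sequence $\mathbf s=(s_0,\dots,s_r)$ of strings of length at most $n$, where $s_0$ is empty and $s_0\prec s_1\prec\dots\prec s_r$. Write $\mathbf s_{<i}=(s_0,\dots,s_{i-1})$.

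**Lemma 5.1.** *Assume Hypothesis R, and let $L$ be an NP class. There is a polynomial $Q=Q(t)\ge1$ such that the following holds for all large $t$. Given $0\le k\le n$ with $|L_t|\le2^k$, one can construct circuits that compute, for every segmentation $\mathbf s=(s_0,\dots,s_r)$, a sampler $S_{\mathbf s}$ of $n$-bit extensions of $s_r$ and numbers $c_{\mathbf s}(u)\ge0$ for all $u\succ s_r$, such that:*

*(a) $c_{\mathbf s}(u)\le S_{\mathbf s}(u)$;*

*(b) $c_{\mathbf s}(v)\le c_{\mathbf s}(u)$ whenever $s_r\prec u\preceq v$;*

*(c) if $s_r\in L_t$, then $\prod_{i=1}^r c_{\mathbf s_{<i}}(s_i)\ge2^{-k}Q^{-r}$.*

*Proof.* Put $\sigma=t+n$, $M=\sigma^2$, and $b=\lceil\log(2n(M+1))\rceil$. For $|u|\le n$, let $\bar u=u0^{n-|u|}$.

**A sparse NP set.** A *test string* $z$ consists of $M$ rows $(h_a,\beta_a)\in\mathbb F_2^n\times\mathbb F_2$. A *record* is a sequence
$$\pi=((u_1,j_1),\dots,(u_r,j_r)),\qquad r\le n,$$
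where $1\le|u_i|\le n$, the $j_i$ are nonnegative integers, and $\|\pi\|:=\sum_i j_i\le M$.

The string $z$ *agrees* with $\pi$ if its first $j_1$ rows satisfy $\beta_a=\langle h_a,\bar u_1\rangle$, its next $j_2$ rows satisfy $\beta_a=\langle h_a,\bar u_2\rangle$, and so on. Exactly a $2^{-\|\pi\|}$ fraction of test strings agree with $\pi$.

Let $d\le\sigma$ be a parameter. A record with $r\ge1$ entries is *overfull* if all its $u_i$ are prefixes of one member of $L_t$ and $\|\pi\|\ge k+d+rb$. Let $A_{t,k,d}$ be the set of test strings that agree with some overfull record. This is an NP class. If $|L_t|\le2^k$, its density is at most
$$\sum_{r\ge1}|L_t|\,(n(M+1))^r\,2^{-k-d-rb}\le2^{-d}.$$

Since $k,d\le\sigma$, Hypothesis R supplies one polynomial $p(t)$ for all these sets. Choose $d=\lceil\log p(t)\rceil$ and $\delta=1/p(t)$. For large $t$, we have $d\le\sigma$ and
$$k+d+nb<M. \tag{1}$$
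Construct a $\delta$-refuter $D$ for $A_{t,k,d}$, and define
$$g(\pi)=\Pr[D(z)=1\mid z\text{ agrees with }\pi].$$
Then $g(\emptyset)\ge\delta$, and $g(\pi)=0$ for every overfull $\pi$. Put $\gamma=\delta/(4M)$. By Fact 4.1, construct a circuit $\tilde g$ that is within $\gamma/2$ of $g$ on all records. We write $g(\pi;u,j)$ for the value of $g$ after appending $(u,j)$ to $\pi$, and similarly for $\tilde g$.

**Reconstruction.** For each record $\pi$, we describe a sampler $R_\pi$ such that, for a polynomially bounded $q=q(t)$,
$$g(\pi;u,j)-g(\pi;u,j+1)\ge\gamma\quad\Longrightarrow\quad\Pr[R_\pi=\bar u]\ge2^{-j}/q. \tag{2}$$

The sampler chooses $j'$ uniformly from $\{0,\dots,2^{\lceil\log M\rceil}-1\}$ and outputs $0^n$ if $\|\pi\|+j'\ge M$. Otherwise, it chooses coins for $D$ and a uniform $z$ agreeing with $\pi$. Let $F(h,\beta)$ be the output of $D$ when row $\|\pi\|+j'+1$ of $z$ is replaced by $(h,\beta)$. The sampler applies Theorem 4.3 to
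$$f(h)=F(h,0)-F(h,1)$$
and outputs a random entry of the list, padded to a power-of-two length $J=\mathsf{poly}(n,1/\gamma)$.

With probability at least $2^{-j}/(2M)$, we have $j'=j$ and $z$ agrees with $\pi$ followed by $(u,j)$. Conditioned on this event, $z$ is uniform among the strings agreeing with that longer record. Therefore
$$\mathbb E[\hat f(\bar u)]=2\big(g(\pi;u,j+1)-g(\pi;u,j)\big)\le-2\gamma.$$
Since $|\hat f|\le1$, we have $|\hat f(\bar u)|\ge\gamma$ with conditional probability at least $\gamma$. This proves (2) with $q=4MJ/\gamma$.

**The samplers and the certificates.** We associate a record $\pi(\mathbf s)$ with each segmentation, starting from the empty record for $(s_0)$. Suppose that $\pi=\pi(\mathbf s)$ has been defined, and let $u\succ s_r$. Define $j(u)$ as the least nonnegative $j<M-\|\pi\|$ such that
$$\tilde g(\pi;u,j)-\tilde g(\pi;u,j+1)>2\gamma.$$
If there is none, set $j(u)=M-\|\pi\|$ and call $u$ *saturated*.

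Among the strings $w$ with $s_r\prec w\preceq u$, let $u^*$ be the shortest one maximizing $j(w)$. Set
$$c_{\mathbf s}(u)=\begin{cases}0&\text{if }u^*\text{ is saturated},\\ 2^{-j(u^*)}/q&\text{otherwise.}\end{cases}$$
The record of the extended segmentation $(\mathbf s,u)$ is $\pi$ followed by $(u^*,j(u^*))$. The sampler $S_{\mathbf s}$ runs $R_\pi$ and overwrites the first $|s_r|$ output bits with $s_r$.

Property (b) follows from the definition of $u^*$. For (a), suppose that $c_{\mathbf s}(u)>0$. Then $u$ is not saturated, and the true drop of $g$ at $j(u)$ exceeds $\gamma$. By (2),
$$S_{\mathbf s}(u)\ge2^{-j(u)}/q\ge c_{\mathbf s}(u).$$

For (c), build $\pi=\pi(\mathbf s)$ one constrained row at a time. By the minimality in the definition of $j(\cdot)$, each row decreases $g$ by at most $3\gamma$. Hence $g(\pi)\ge\delta-3\gamma M>0$, so $\pi$ is not overfull. Its strings are all prefixes of $s_r\in L_t$, and thus $\|\pi\|<k+d+rb$. By (1), no entry was saturated. Consequently,
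$$\prod_{i=1}^r c_{\mathbf s_{<i}}(s_i)=2^{-\|\pi\|}q^{-r}\ge2^{-k}(2^{d+b}q)^{-r}.$$
Take a polynomial $Q\ge2^{d+b}q$. It is independent of the size of $D$ and of the confidence parameter. ∎

## 6 Inference with Logarithmic Regret

We first put extrapolation by inversion [IL90; HN23] in the form we need.

**Lemma 6.1.** *Assume Hypothesis R. Given a size bound and $\eta>0$, one can construct a circuit that transforms every sampler $S$ within the size bound into a predictor $E$ within statistical distance $\eta$ of $S$. The next-bit probabilities of $E$ are dyadic rationals.*

*Proof.* For $G$ as in Theorem 4.4, the sets $\{G(z,r):|z|=|r|=\ell\}$ form an NP class of density at most $2^{-2\ell}$. A refuter for this class distinguishes $G(z,r)$ from uniform for every long $z$. Thus the conclusion of Theorem 4.4 holds.

Apply it to the function that maps $((S,i),r)$ to the first $i-1$ output bits of $S(r)$, with error $\eta/(2n)$, where $n$ bounds the output length. Given a prefix $u$ of length $i-1$, invert it, run $S$ on the result, and return bit $i$. Let $p(u)$ be the probability of returning $1$. For each $i$,
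$$\mathbb E_{u\sim S_{<i}}|p(u)-S(1\mid u)|\le\eta/(2n).$$
Use Fact 4.1, with a power-of-two number of trials, to obtain $E(1\mid u)$ within $\eta/(2n)$ of $p(u)$ for all $S$ and $u$. Coupling $E$ and $S$ bit by bit bounds their distance by $\eta$. ∎

**Theorem 6.2.** *Hypothesis R implies Item 2 of Theorem 2.3.*

*Proof.* Finitely many small $t$ can be hardwired. Suppose first that $k=\lceil\log|L_t|\rceil$ is known. Apply Lemma 5.1 and put
$$B=3Q,\qquad\eta=\frac1{4B}.$$
For every segmentation $\mathbf s$, apply Lemma 6.1 to the output bits of $S_{\mathbf s}$ that follow $s_r$. This gives a predictor $E_{\mathbf s}$ supported on extensions of $s_r$ and within distance $\eta$ of $S_{\mathbf s}$.

**One phase.** Fix $\mathbf s$ with $|s_r|<n$, and omit it from the subscripts. Call $u\succ s_r$ *underweight* if $E(u)<c(u)/2$. A *stop* is an underweight string with no underweight proper prefix. A string $u\succeq s_r$ is *live* if none of its prefixes, including itself, is underweight. Thus $s_r$ is live, and each child of a live string is either live or a stop.

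Define
$$W(u)=\sum_{\text{stops }v\succeq u}c(v).$$
The stops form a prefix-free set. By Lemma 5.1(a), each stop satisfies $S(v)-E(v)\ge c(v)/2$. Hence
$$W(s_r)\le2\eta. \tag{3}$$

We next show that $W$ can be estimated relative to $E$. If $w$ is the parent of a stop $v$, then
$$0<c(v)\le2E(w). \tag{4}$$
The first inequality holds because $v$ is underweight. For the second, either $w=s_r$ and $E(w)=1$, or $E(w)\ge c(w)/2\ge c(v)/2$ by Lemma 5.1(b).

Let $u$ be live with $E(u)>0$. Sample $y$ from $E$ conditioned on the prefix $u$, and compute
$$Y=\sum_{\substack{u\preceq w\prec y\\ w\text{ live}}}\ \ \sum_{\substack{\beta\in\{0,1\}\\ w\beta\text{ a stop}}}\frac{c(w\beta)}{E(w)}.$$
By (4), we have $0\le Y\le4n$. The sample passes through $w$ with probability $E(w)/E(u)$, so $\mathbb E[Y]=W(u)/E(u)$. If instead $u$ is live and $E(u)=0$, then (4) gives $W(u)=0$.

By Fact 4.1, we can therefore construct a circuit $\widetilde W\ge0$ such that
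$$B\,|\widetilde W(u)-W(u)|\le\frac{E(u)}{2n} \tag{5}$$
for all segmentations and all live $u$ simultaneously. Define
$$V(u)=\begin{cases}\left(2-\dfrac{|u|}{n}\right)E(u)+B\,\widetilde W(u)&\text{if }u\text{ is live},\\[2mm] B\,c(u)&\text{if }u\text{ is a stop}.\end{cases}$$
By (3) and (5), $V(s_r)\le2+2B\eta+1/(2n)\le3$.

For live $u$ with $|u|<n$, put $\lambda=2-|u|/n-1/(2n)$. Then (5) gives
$$V(u)\ge\lambda E(u)+BW(u),\qquad V(u\beta)\le\lambda E(u\beta)+BW(u\beta).$$
The second inequality also holds when $u\beta$ is a stop, since then $W(u\beta)=c(u\beta)$. Both $E$ and $W$ are additive over the children of $u$. Thus
$$V(u0)+V(u1)\le V(u). \tag{6}$$

**The predictor.** Begin with the segmentation $(s_0)$. At the current prefix $u$, predict
$$P(\beta\mid u)=\frac{V(u\beta)}{V(u0)+V(u1)},$$
using $1/2$ if the denominator is zero. Whenever the observed prefix becomes a stop, append it to the segmentation and begin a new phase. One scan of $u$ determines the current phase, so $P$ has polynomial size.

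By (6) and induction, every live string or stop $u$ in the phase beginning at $s_r$ satisfies
$$P(u)\ge P(s_r)\,V(u)/3. \tag{7}$$

Fix $x\in L_t$. Let $s_1,\dots,s_{r-1}$ be the stops encountered strictly before $x$, let $s_r=x$, and put $c_i=c_{\mathbf s_{<i}}(s_i)$. Phase $i<r$ ends with $V(s_i)=Bc_i$. In the last phase $V(x)\ge c_r/2$, whether $x$ is live or a stop. By (7) and Lemma 5.1(c),
$$P(x)\ge\frac16\left(\frac B3\right)^{r-1}\prod_{i=1}^r c_i\ge\frac16\,Q^{r-1}\,2^{-k}Q^{-r}=\frac{2^{-k}}{6Q}.$$
This bound does not depend on the number of phases.

Finally, run the construction for every $k\in\{0,\dots,n\}$ and take the uniform mixture. Every $x\in L_t$ receives probability at least $1/(12(n+1)Q|L_t|)$, so the regret is $O(\log t)$. ∎

## 7 From Logarithmic to Vanishing Regret

### 7.1 Optimization with Unary Input

**Lemma 7.1.** *Assume Hypothesis R. Let $X$ be an NP class. Let $\phi_t(a,\rho)$ be a polynomially bounded real function that can be approximated to any inverse-polynomial accuracy in polynomial time, where $|\rho|=\mathsf{poly}(t)$. For $X_t\neq\emptyset$, put*
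$$\Phi(a)=\mathbb E_\rho[\phi_t(a,\rho)],\qquad\Phi^*=\max_{a\in X_t}\Phi(a).$$
*Given $t$ and $\zeta>0$, one can construct $a\in X_t$ and a number $v$ such that $\Phi(a)\ge\Phi^*-\zeta$ and $|v-\Phi^*|\le\zeta$.*

*Proof.* By appending a witness to $a$, we may assume that membership in $X_t$ is decidable in polynomial time. Let $\ell=|a|$ and $\xi=\zeta/5$.

Let $\Phi_R(a)$ be a rational empirical estimate of $\Phi(a)$ computed from a string $R$ of coins. Call $R$ *accurate* if $|\Phi_R(a)-\Phi(a)|\le\xi$ for all $a$. For a suitable polynomial length of $R$, the fraction of inaccurate strings is at most $2^{-\ell-1}$. For the polynomially many relevant integers $i$, consider the NP class
$$Z_i=\{(R,a):a\in X_t,\ \Phi_R(a)\ge i\xi\}.$$

Fix $i$ with $\Phi^*-2\xi<i\xi\le\Phi^*-\xi$. Pairing any accurate $R$ with a maximizer of $\Phi$ gives a member of $Z_i$. Thus at least $2^{|R|-1}$ members have accurate $R$, whereas at most $2^\ell\cdot2^{|R|-\ell-1}=2^{|R|-1}$ have inaccurate $R$. It follows that at least half the members of $Z_i$ satisfy $\Phi(a)>\Phi^*-3\xi$.

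Theorem 6.2 gives a predictor that assigns every member of $Z_i$ probability at least $1/(\mathsf{poly}(t,1/\zeta)|Z_i|)$. A sample from it therefore yields such an $a$ with inverse-polynomial probability.

Draw polynomially many samples for every $i$, and discard those with $a\notin X_t$. Estimate $\Phi$ on the others within $\xi$, using fresh coins. Output a candidate with the largest estimate $v$. With the required confidence, $\Phi^*-4\xi\le v\le\Phi^*+\xi$ and $\Phi(a)\ge\Phi^*-5\xi$. ∎

### 7.2 Conditioning on a Hardest Past

**Theorem 7.2.** *Assume Hypothesis R. For every NP class $L$, given $t$ with $L_t\ne\emptyset$ and $\epsilon\in(0,1]$, one can construct a predictor $P$ and a rational $\theta$ such that*
$$P(x)\ge\theta\ge\frac{2^{-\epsilon}}{|L_t|}\qquad\text{for every }x\in L_t.$$

*Proof.* The product sets $L_t^m\subseteq\{0,1\}^{nm}$ form an NP class indexed by $(t,m)$. Apply Theorem 6.2 to this class with failure probability at most $1/(nm+1)$. Mix its output equally with the uniform distribution, and call the result $P_\rho$, where $\rho$ denotes the coins of the construction. For every $\rho$ and every prefix $u$,
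$$0\le-\log P_\rho(u)\le nm+1.$$
Define
$$\Lambda(u)=\mathbb E_\rho[-\log P_\rho(u)],\qquad M_i=\max_{a\in L_t^i}\Lambda(a).$$
Then $M_0=0$ and $M_m\le m\log|L_t|+C\log(tm)$, where $C$ depends only on $L$. Put $\zeta=\epsilon/16$, and choose $m=\mathsf{poly}(t,1/\epsilon)$ such that $(C\log(tm)+1)/m\le\epsilon/4$.

For each $i\in\{1,\dots,m\}$, Lemma 7.1 gives $a_i\in L_t^i$ and $v_i$ with
$$\Lambda(a_i)\ge M_i-\zeta,\qquad|v_i-M_i|\le\zeta.$$
Let $a_0$ be empty and $v_0=0$. Choose $i<m$ minimizing $\Delta=v_{i+1}-v_i$. By telescoping,
$$\Delta\le v_m/m\le\log|L_t|+\epsilon/4.$$
For every $x\in L_t$, the string $a_ix$ belongs to $L_t^{i+1}$. Therefore
$$\mathbb E_\rho[-\log P_\rho(x\mid a_i)]=\Lambda(a_ix)-\Lambda(a_i)\le M_{i+1}-M_i+\zeta\le\Delta+3\zeta. \tag{8}$$

Draw fresh $\rho_1,\dots,\rho_J$. For polynomially large $J$, with the required confidence, the average of $-\log P_{\rho_j}(x\mid a_i)$ is within $\zeta$ of its expectation for all $x\in\{0,1\}^n$. Define the mixture
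$$P(x)=\frac1J\sum_{j=1}^J P_{\rho_j}(x\mid a_i).$$
By the convexity of $-\log$ and (8), every $x\in L_t$ satisfies $-\log P(x)\le\lambda$, where
$$\lambda:=\Delta+4\zeta\le\log|L_t|+\epsilon/2.$$
Output $P$ and a rational $\theta\in[2^{-\lambda-\epsilon/2},2^{-\lambda}]$. ∎

## 8 Characterizing Average-Case Easiness

### 8.1 From Predictors to Errorless Heuristics

**Lemma 8.1.** *If the conclusion of Theorem 7.2 holds, then $\mathsf{DistNP}\subseteq\mathsf{AvgBPP}$. If it holds with polynomial advice, then $\mathsf{DistNP}\subseteq\mathsf{AvgP/poly}$.*

*Proof.* Let $L$ be any NP class. Apply the hypothesis, with accuracy $\epsilon/2$, to the nonempty set $L'_t=0L_t\cup1\{0,1\}^n$. At most $1/\theta\le(1+\epsilon/2)|L'_t|$ strings have probability at least $\theta$. Hence the circuit for
$$T=\{x:P(0x)\ge\theta\}$$
satisfies $L_t\subseteq T$ and $|T\setminus L_t|\le\epsilon2^n$. Call it an *$\epsilon$-cover* of $L_t$.

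Covers certify no instances. To certify yes instances, we use the search-to-decision reduction of [BCGL92]. Let $B\in\mathsf{NP}$ have $m$-bit witnesses on $n$-bit inputs. Construct an $\epsilon$-cover $T$ of $B\cap\{0,1\}^n$. For each $i\le m$ and $j\le m+1$, also construct an $\epsilon$-cover $T_{ij}$ of
$$\{(x,H,v):H\in\mathbb F_2^{j\times m},\ v\in\mathbb F_2^j,\ x\text{ has a witness }w\text{ with }Hw=v\text{ and }w_i=1\}.$$

On input $x$, output $0$ if $x\notin T$. Otherwise, perform $O(\log(2/\delta))$ trials. In each trial, for every $j$, choose uniform $H,v$ and set $w_i=T_{ij}(x,H,v)$ for all $i$. Output $1$ if some resulting $w$ is a witness for $x$, and output $\bot$ if none is. A wrong answer is possible only when the construction of $T$ fails.

Suppose that all covers are correct. By Markov's inequality, all but a $16m(m+1)\epsilon$ fraction of $x$ satisfy
$$\sum_{i,j}\Pr_{H,v}[T_{ij}\text{ errs on }(x,H,v)]\le\frac1{16}.$$
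For every $x\in B$ there is a $j$ for which $Hw=v$ isolates one witness with probability at least $1/8$ [VV86]. Thus, for $x\in B$ satisfying the inequality, each trial finds a witness with probability at least $1/16$.

Choose $\epsilon=\delta/\mathsf{poly}(m)$ and a sufficiently large confidence parameter. The probability over $x$ and all coins of not outputting $B(x)$ is then at most $\delta/4$. By Markov's inequality, the heuristic succeeds on a $1-\delta$ fraction of inputs. Theorem 4.2 extends this to samplable distributions.

With advice, the same argument applies. The remaining coins are removed by taking a majority vote and fixing them. ∎

### 8.2 Proof of the Main Theorem

*Proof of Theorem 2.3.* By Theorem 7.2 and Lemma 8.1, Hypothesis R implies Items 3 and 1. Item 3 implies Item 2, and Item 1 implies Item 5. Three implications remain.

**Item 5 implies Hypothesis R.** Let $A$ be an NP class. Let $\ell(t)\ge n(t)$ be the Cantor pairing of $t$ and $n(t)$. Define $B\in\mathsf{NP}$ to consist of the strings of length $\ell(t)$, for any $t$, whose first $n(t)$ bits belong to $A_t$.

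Let $1/p_0(\ell)$ be the success probability given by Item 5, and choose a polynomial $p(t)\ge2p_0(\ell(t))$. Suppose that $A_t$ has density at most $1/p(t)$. Then at least a $1/p(t)$ fraction of the $\ell(t)$-bit strings are non-members on which the heuristic outputs $0$ with probability at least $3/4$. On members, it outputs $0$ with probability at most $1/4$.

Fact 4.1 gives a circuit that accepts the former strings and rejects the latter. Regarding its last $\ell(t)-n(t)$ inputs as random bits makes it a refuter. Finitely many small $t$ are hardwired.

**Item 2 implies Item 4.** Apply Item 2 to the class $S_{e,n,t}$. For $e\le t$, the regret is at most $c_1\log(tn)$ for some integer constant $c_1$. Given $(x,1^s,1^t)$ with $n=|x|$, construct a predictor $P_e$ for each $e\le t$, with failure probability $1/4$. Accept if
$$P_e(x)\ge2^{-s}(tn)^{-c_1}\quad\text{for some }e\le t.$$
A yes instance is accepted with probability at least $3/4$.

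For soundness, let $\nu=t^{-1}\sum_{e\le t}\mathbb E[P_e]$, where the expectation is over the coins of the construction. This distribution is computable from $n$ and $t$. If the input is accepted with probability greater than $1/3$, then $\nu(x)\ge2^{-s}(tn)^{-c_1}/(3t)$. When strings are listed in decreasing order of $\nu$, the rank of $x$ is at most $1/\nu(x)$. Hence $\mathrm K(x)\le s+O(\log(tn))$, which excludes a no instance when $c$ is large enough.

**Item 4 implies Hypothesis R.** Let $A$ be an NP class. Hardwiring $t$ into its verifier takes $O(\log t)$ bits. Thus there is a polynomial $T=T(t)$ such that $A_t=S_{e,n,T}$ for some $e\le T$. Put
$$s=n-\lceil c\log(Tn)\rceil-2,$$
and choose a polynomial $p(t)\ge2^{n-s}$. Suppose that $A_t$ has density at most $1/p(t)$, so that $|A_t|\le2^s$.

If $s<0$, then $A_t$ is empty and the constant circuit $1$ is a refuter. Otherwise, $(z,1^s,1^T)$ is a yes instance for every $z\in A_t$. At least half of all $z$ satisfy $\mathrm K(z)>n-2$ and give no instances. Apply Fact 4.1 to the algorithm of Item 4, and accept when its estimated acceptance probability is below $1/2$. This is a $1/2$-refuter. ∎

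### 8.3 Proofs of the Corollaries

*Proof of Corollary 2.4.* The set $L_t$ of triples has size at most $2^{s+b}$. If it is empty, there is nothing to prove. Otherwise, Item 3 gives every triple in it probability at least $2^{-s-b-\epsilon}$. Stop the predictor after the component $x$. Summing over $y$ for a fixed $\alpha$ gives $P(x)\ge2^{-s-\epsilon}\mu_\alpha(x)$. ∎

*Proof of Corollary 2.5.* Assume $\mathsf{DistNP}\subseteq\mathsf{AvgBPP}$, so that Hypothesis R holds. Apply Theorem 7.2 with $\epsilon=1$, and put $\ell=\lceil\log(1/\theta)\rceil\le\log|L_t|+2$.

We use arithmetic coding. Partition $[0,1)$ into half-open intervals of lengths $P(x)$, in lexicographic order. Their endpoints are efficiently computable from prefix probabilities. The interval of each $x\in L_t$ contains a multiple of $2^{-\ell}$, which serves as its code. Decoding is by binary search.

For the converse, compress $A_t\cup\{0^n\}$, and accept $z$ when $\mathsf{Dec}(\mathsf{Enc}(z))\ne z$. This circuit rejects all of $A_t$ and rejects at most $t^{O(1)}(|A_t|+1)$ strings in total. For a large enough polynomial $p$, it is a $1/2$-refuter whenever $A_t$ has density at most $1/p(t)$ and $2^n\ge p(t)$. If $2^n<p(t)$, that density forces $A_t=\emptyset$, and we use the constant circuit $1$. Thus Hypothesis R holds. ∎

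### 8.4 Deterministic and Nonuniform Inference

*Proof of Theorem 2.6.* Suppose that $\mathsf{DistNP}\subseteq\mathsf{AvgP}$. Take the randomized construction of Item 3 with regret $\epsilon$ and failure probability $\epsilon$. Run it on every output of the generator of Theorem 4.5, and mix the resulting predictors uniformly.

For the analysis, fix $x\in L_t$ and a rational $\theta$ of polynomial bit length between $2^{-2\epsilon}/|L_t|$ and $2^{-\epsilon}/|L_t|$. A polynomial-size circuit can test whether given coins produce a predictor with $P(x)\ge\theta$. With the generator set to fool this circuit with error $\epsilon$, at least a $1-2\epsilon$ fraction of the seeds pass. The mixture thus assigns $x$ probability at least $(1-2\epsilon)2^{-2\epsilon}/|L_t|$. Rescaling $\epsilon$ proves the deterministic Item 3, which implies the deterministic Item 2.

Conversely, assume the deterministic Item 2. Theorem 2.3 gives $\mathsf{DistNP}\subseteq\mathsf{AvgBPP}$. To derandomize, we diagonalize against a predictor, as in resource-bounded measure [Lut92].

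For $N=2^\ell$, the $N$-bit truth tables of circuits of size at most $\sqrt N$ form an NP class of size $2^{O(\sqrt N\log N)}$. Construct its predictor and repeatedly choose a least likely next bit. The resulting string has probability at most $2^{-N}$, so it lies outside the class for all large $N$. This defines a language in $\mathsf E$ to which Theorem 4.5 applies.

Now run a randomized errorless heuristic on all outputs of the generator. Return a bit if a strict majority of the runs return it, and return $\bot$ otherwise. This algorithm never errs, and it succeeds wherever the randomized heuristic does. ∎

*Proof of Theorem 2.7.* Suppose that $\mathsf{DistNP}\subseteq\mathsf{AvgP/poly}$. The argument from Item 5 gives Hypothesis R with polynomial advice. Sections 5 and 6 use the refutation algorithms only as subroutines, at polynomially bounded indices. They therefore give polynomial-size predictors with regret $O(\log n)$.

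For the converse, let $L$ be an NP class, and let $\ell(t)$ be the Cantor pairing of $t$ and $n(t)$. Define a language $B$ as follows. At each length $N=2^j+\ell(t)$ with $2^j>\ell(t)$, it consists of the members of $L_t^m$ padded with zeros, where $m=\lfloor2^j/n(t)\rfloor$. The length $N$ determines $j$ and $t$, so $B\in\mathsf{NP}$.

Let $\gamma$ be the exponent given for $B$, and fix $t$ with $L_t\ne\emptyset$. Since $N\le2n(t)(m+1)$, some $N=\mathsf{poly}(t,1/\epsilon)$ makes the regret of the given predictor $P$ at most $\epsilon m/2$.

There must be $i<m$ and $a\in L_t^i$ such that
$$P(x\mid a)\ge2^{-\epsilon/2}/|L_t|\qquad\text{for every }x\in L_t.$$
Otherwise, appending a violating $x$ at each of $m$ steps would produce a member of $B$ whose loss exceeds $m\log|L_t|+\epsilon m/2$.

Take $P$, $a$, and a rational $\theta\in[2^{-\epsilon}/|L_t|,\,2^{-\epsilon/2}/|L_t|]$ as advice. This gives the conclusion of Theorem 7.2 nonuniformly, and Lemma 8.1 completes the proof. ∎
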